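# Exact Limits of One-Pass Federated Learning over Fading Channels for High-Dimensional Generalized Linear Models with Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the smallest estimation error that any federated learning protocol can reach in a fixed number of rounds over orthogonal fading uplinks. The task is a generalized linear model with Gaussian features, a known smooth likelihood, and independent sub-Gaussian parameters of known law. Many stateless clients draw large fresh batches, the downlink is perfect, and the dimension grows in proportion to the number of samples per round. Encoders and server are otherwise unrestricted. The optimal error equals the value of a stochastic control problem for a single parameter, and is attained when each client knows its own signal-to-noise ratio (SNR). For Gaussian parameters, uncoded gradients with weights SNR/(1+SNR) are optimal among all protocols. For sparse and binary parameters this rule is suboptimal, and we find the optimal many-round behavior in closed form. For equiprobable binary parameters and almost surely positive SNR, fading costs nothing in the error exponent if and only if E[SNR/(1+SNR)] ≥ 1/2.**

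## I. INTRODUCTION

The purpose of a wireless uplink in federated learning (FL) is to produce an accurate model after several rounds. Mu, Shen and Eldar [1] studied this goal for fading links with channel state information only at the receiver (CSIR). They observed that deep fades break FEDAVG [2], and showed that weighting each client by SNR/(1+SNR) minimizes a convergence bound for parallel stochastic gradient descent (SGD). In their experiments this rule came close to perfect communication. An upper bound for one algorithm leaves two questions open. What is the best accuracy of *any* encoders and aggregation rule? When is fading really free?

Converse results for learning under channel or bit constraints [4]–[8] mostly identify orders of magnitude. In particular, interaction is known to improve the order of the error in some sparse problems [7]. Such results cannot separate rules that differ by constant factors, or certify a sparsification scheme such as that of [3] as optimal.

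A second line of work gives exact high-dimensional errors for restricted algorithms. Approximate message passing is optimal among first-order methods when there is no channel [9], [10]. It has been analyzed with mini-batches [11], and its quantization rates have been optimized for multiple processors [12]. Adaptive sensing [13], [14] allocates precision across coordinates, but takes coordinate-wise Gaussian measurements as given. Here that measurement model is derived from arbitrary protocols.

In this work, we answer both questions for generalized linear models with Gaussian features, a known smooth likelihood, and a known product prior. Clients are stateless and draw fresh batches. The dimension, the number of clients and the batch size tend to infinity for a fixed number T of rounds. We prove that the optimal error is the value of a scalar control problem (Theorem 1). Write $\bar\gamma=\mathbb E[\mathsf{SNR}/(1+\mathsf{SNR})]$. The control problem has the following consequences.

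- For Gaussian parameters, the weights of [1], applied to a smoothed loss, are optimal. Neither coding nor transmitter channel knowledge (CSIT) helps under a per-block power limit.
- For every prior, CSIR suffices in the low-SNR limit.
- For Bernoulli–Gaussian parameters of density ϱ, the factor $\bar\gamma$ in the 1/T law improves to $\mathbb E[1-(1+\mathsf{SNR})^{-1/\varrho}]$, and no further. Our scheme for this case uses CSIT.
- For equiprobable ±1 parameters, the optimal error exponent is a fraction $4\bar\gamma(1-\bar\gamma)$ of the perfect-link exponent when $\bar\gamma\le1/2$. It equals the perfect-link exponent when $\bar\gamma\ge1/2$. Uncoded transmission with CSIR attains it.

The last two results let T grow after the dimension. They assume positive SNR and labels that are informative from the first round.

Section II gives the model. Section III proves the characterization, Section IV solves the control problem, and Section V concludes.

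## II. SYSTEM MODEL

### A. Learning Task

The unknown model $\theta\in\mathbb R^d$ has independent and identically distributed (IID) entries with a known law P. This law is sub-Gaussian, has second moment 1, and is not a point mass. A sample consists of a feature $\mathbf a\sim N(0,I_d/d)$ and a label y with known density $p(y|z)$, where $z=\langle\mathbf a,\theta\rangle$. Labels may be discrete.

**Definition 1** *The likelihood is L-smooth if $p>0$ and $\log p(y|z)$ is twice continuously differentiable in z, with $|\partial_z^2\log p|\le L$.*

We assume this throughout. It covers linear, logistic and probit regression, and does not require convexity. Let $\sigma=\partial_z\log p(y|z)$ be the score. Integrating $p(y|z+h)\ge p(y|z)e^{h\sigma-Lh^2/2}$ over y gives

$$\mathbb E[e^{h\sigma}\mid z]\le e^{Lh^2/2}.\tag{1}$$

Thus σ is centered and sub-Gaussian, with variance at most L.

For $D\in[0,1]$, let $\omega\sim N(0,1-D)$, $z\mid\omega\sim N(\omega,D)$ and $y\sim p(\cdot|z)$. Define

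$$g_D(\omega,y)=\mathbb E[\sigma\mid\omega,y],\qquad\psi(D)=\mathbb E\,g_D^2.\tag{2}$$

Here $-g_D$ is the derivative in ω of the smoothed loss $-\log\mathbb E\,p(y|\omega+\sqrt D\,W)$, with $W\sim N(0,1)$. Centering and Gaussian integration by parts give

$$\mathbb E[\omega g_D]=0,\qquad\mathbb E[(z-\omega)g_D]=D\psi(D).\tag{3}$$

Realize ω and z as a Brownian motion at times 1−D and 1. Then $g_D(\omega,y)$ is an $L^2$ martingale in 1−D, with continuous paths by dominated convergence. Hence ψ is continuous and nonincreasing.

### B. Federated Pipeline

Let $\Pi_t$ consist of shared randomness and everything the server has received through round t. There are n clients, and round t has four steps.

**(1) Download.** The server broadcasts any function of $\Pi_{t-1}$ without error.

**(2) Local computation.** Client i draws m fresh samples, with feature matrix $A\in\mathbb R^{m\times d}$ and labels $\mathbf y$. It computes an arbitrary randomized function $\mathbf c_{i,t}\in\mathbb R^d$ of the batch and the broadcast. It keeps no private state between rounds.

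**(3) Upload.** The clients send these vectors over their own links.

**(4) Aggregation.** The server processes $\Pi_t$ arbitrarily. After round T it outputs a model $\mathbf x_T$.

We fix T and let $d,n,m\to\infty$ with $nm/d\to\alpha\in(0,\infty)$. Either n or m may diverge arbitrarily slowly. A *protocol* is a sequence of such procedures indexed by d.

### C. Communication over Fading Channels

As in [1], each upload occupies one fading block of d symbols. After coherent detection, the server has

$$M_{i,t}=\sqrt{\mathsf{SNR}_{i,t}}\;\mathbf c_{i,t}+\mathbf n_{i,t},\qquad\|\mathbf c_{i,t}\|^2\le d,\tag{4}$$

with independent noises $\mathbf n_{i,t}\sim N(0,I_d)$. The SNRs form an arbitrary deterministic array whose empirical law in round t converges weakly to a known law $\mu_t$ on $[0,\infty)$. This includes typical realizations of IID Rayleigh fading. In the converse, every party may know the whole array in advance. Logarithms are natural.

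## III. OPTIMAL AGGREGATION OVER FADING CHANNELS

We first define the control problem. We then bound the information that one round can deliver about each coordinate, show that this information acts as a Gaussian measurement, and construct a matching protocol.

Let $c(\gamma)=-\log(1-\gamma)$, and let $\pi_{R,\eta}(d\vartheta)\propto e^{R\vartheta-\eta\vartheta^2/2}P(d\vartheta)$.

**Definition 2** *Let $\Theta\sim P$, a uniform variable U, and standard normals $W_t$ be independent. Set $R_0=\eta_0=0$ and $H_t=(U,(R_r,\eta_r)_{r\le t})$. A* policy *chooses $\Gamma_t(s)\in[0,1]$ as a measurable function of $(s,H_{t-1})$, subject to*

$$\mathbb E\,c(\Gamma_t(s))\le\log(1+s)\quad\text{for all }s\ge0.\tag{5}$$

*With $D_t=\mathbb E\operatorname{Var}(\pi_{R_t,\eta_t})$, the state evolves by*

$$\begin{aligned}\delta_t&=\alpha\psi(D_{t-1})\int\Gamma_t(s)\,\mu_t(ds),\\R_t&=R_{t-1}+\delta_t\Theta+\sqrt{\delta_t}\,W_t,\qquad\eta_t=\eta_{t-1}+\delta_t.\end{aligned}\tag{6}$$

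*Let $D_T^*$ be the infimum of $D_T$ over policies. A* power policy *has $\Gamma_t(s)=\beta_ts/(1+\beta_ts)$, where $\beta_t\ge0$ is a function of $H_{t-1}$ with $\mathbb E\beta_t\le1$.*

The posterior of Θ given $H_t$ is $\pi_{R_t,\eta_t}$. One should read $\Gamma_t(s)$ as the weight that a client with SNR s receives on a coordinate with history $H_{t-1}$. Power policies satisfy (5) by Jensen's inequality. The weights of [1] correspond to the *uniform policy* $\beta_t\equiv1$.

We use two known facts.

**(F1)** (Talagrand's inequality [16], applied conditionally.) Let A have IID $N(0,1/d)$ entries and let V be any random element. From (A,V) and fresh randomness one can generate B, distributed as A and independent of V, with $\mathbb E\|A-B\|_F^2\le2I(A;V)/d$. In particular, $\mathbb E\|\mathbb E[A|V]\|_F^2\le2I(A;V)/d$.

**(F2)** ([17], [18].) Let $Y=\sqrt\epsilon\,\theta+\mathbf n$, with standard Gaussian $\mathbf n$ independent of $(\theta,V)$, and let $C=\operatorname{Cov}(\theta|V,Y)$. Then

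$$\tfrac{d}{d\epsilon}I(\theta;Y|V)=\tfrac12\mathbb E\operatorname{tr}C,\qquad\tfrac d{d\epsilon}\mathbb E\operatorname{tr}C=-\mathbb E\|C\|_F^2.$$

For the analysis only, introduce such a Y with ε uniform on $[0,n^{-1/2}]$. This is the standard pinning device; see [19]. Put

$$\mathcal P_t=(\Pi_t,\epsilon,Y),\qquad\hat\theta_t=\mathbb E[\theta|\mathcal P_t],\qquad\hat D_t=(1-\|\hat\theta_t\|^2/d)_+.$$

Let $\boldsymbol\sigma\in\mathbb R^m$ collect the scores of a client's batch. As in [6], we work with the score and Fisher information of the messages:

$$\begin{aligned}S_{i,t}&=\mathbb E[A^\top\boldsymbol\sigma\mid\theta,\Pi_{t-1},M_{i,t}],\\J_t&=\sum_i\mathbb E[S_{i,t}S_{i,t}^\top\mid\theta,\Pi_{t-1}].\end{aligned}$$

Write $\delta_{t,k}=(J_t)_{kk}$. By (1) and Jensen's inequality, $J_t\preceq(nmL/d)I$.

**Proposition 1** *For every protocol and $t\le T$, we have $\|\theta-\hat\theta_{t-1}\|^2/d=\hat D_{t-1}+o_P(1)$. Moreover, there are random variables $\gamma_{t,ik}\in[0,1]$ such that*

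$$\frac1d\sum_kc(\gamma_{t,ik})\le\log(1+\mathsf{SNR}_{i,t})\quad\text{for every }i,\tag{7}$$

$$\frac1d\sum_k\mathbb E\Big|\delta_{t,k}-\frac{\alpha\psi(\hat D_{t-1})}n\sum_i\gamma_{t,ik}\Big|\to0.\tag{8}$$

The important feature is the factor $\psi(\hat D_{t-1})$. The raw data have Fisher information ψ(0) per sample, but no encoder can convey the part that depends on the still unknown component of θ.

*Proof.* Fix a client and drop the indices i and t. Write $\mathcal P=\mathcal P_{t-1}$, $\mathcal F=(\theta,\mathcal P)$ and $\mathcal G=(\mathcal P,A,\mathbf y)$. Then $S=\mathbb E[A^\top\boldsymbol\sigma|\mathcal F,M]$. Smoothness gives $\mathrm{KL}(p(\cdot|z)\|p(\cdot|0))\le Lz^2/2$, so

$$I(\theta;A,\mathbf y\mid V)\le mL/2\quad\text{for }V=\Pi_{t-1}\text{ or }\mathcal P.\tag{9}$$

*Step 1: what the client knows about its scores.* Let $\mathcal G'$ be $\mathcal G$ without the first two samples. Integrating (F2) over ε gives

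$$\begin{aligned}\mathbb E\|\mathbb E[\theta|\mathcal G']-\hat\theta\|^2&\le Lm\sqrt n=o(d),\\\mathbb E\|\operatorname{Cov}(\theta|\mathcal G')\|_F^2&\le d\sqrt n=o(d^2).\end{aligned}$$

In the first line, the left side is a difference of two mean-square errors. Its integral is twice the mutual information, given $\Pi_{t-1}$, between the m−2 samples and Y at level $n^{-1/2}$. This is bounded using (9).

Let θ′ and θ″ be independent draws from the posterior given $\mathcal G'$. The two bounds imply that $\langle\theta'-\hat\theta,\hat\theta\rangle$ and $\langle\theta'-\hat\theta,\theta''-\hat\theta\rangle$ are $o_P(d)$. Since $\|\theta'\|^2/d\to1$,

$$\|\theta'-\hat\theta\|^2/d=\hat D+o_P(1),\qquad\|\theta'-\theta''\|^2/d=2\hat D+o_P(1).\tag{10}$$

This proves the first assertion.

Put $\omega_j=\langle\mathbf a_j,\hat\theta\rangle$. Let φ be the characteristic function of $(z_1-\omega_1,z_2-\omega_2)$ given $(\mathcal G',\mathbf a_1,\mathbf a_2)$. The two features are independent of $(\theta,\mathcal G')$. Hence, given $\mathcal G'$, the means of $\varphi(v)$ and $|\varphi(v)|^2$ are the posterior means of

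$$e^{-|v|^2\|\theta'-\hat\theta\|^2/2d}\quad\text{and}\quad e^{-|v|^2\|\theta'-\theta''\|^2/2d}.$$

By (10), $\varphi(v)-e^{-\hat D|v|^2/2}\to0$ in probability, as in [20]. So the conditional law of $(z_1,z_2)$ is within Prokhorov distance $o_P(1)$ of $N((\omega_1,\omega_2),\hat DI)$.

By (1), the maps $z\mapsto p(\cdot|z)$ and $z\mapsto\partial_zp(\cdot|z)$ are bounded and Lipschitz into $L^1(dy)$. The numerators and denominator in Bayes' formula therefore converge in $L^1(dy_1dy_2)$ to their Gaussian counterparts. With $g_j=g_{\hat D}(\omega_j,y_j)$, this gives

$$\mathbb E[\sigma_1|\mathcal G]=g_1+o_P(1),\qquad\mathbb E[\sigma_1\sigma_2|\mathcal G]=g_1g_2+o_P(1).$$

It also shows that, given $\mathcal P$, the pairs $(\omega_j,y_j)_{j=1,2}$ are within total variation $o_P(1)$ of two independent copies of the model in (2), with $D=\hat D$.

Let $u_j$ be $g_j$ clipped at a level that diverges sufficiently slowly. All moments of $\sigma_j$ are bounded, so $u_j-\mathbb E[\sigma_j|\mathcal G]\to0$ in $L^4$. Set $\Delta=\boldsymbol\sigma-\mathbf u$. Then $\mathbb E[\Delta_1\Delta_2|\mathcal G]\to0$ in $L^2$, and $\mathbb E\prod_{j=1,2}(u_j^2-\psi(\hat D))\to0$. Exchangeability of the samples yields

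$$\|\mathbb E[\Delta\Delta^\top|\mathcal G]\|_F=o_P(m),\qquad\|\mathbf u\|^2/m-\psi(\hat D)\to0\text{ in }L^2.\tag{11}$$

*Step 2: the remainder does not reach the server.* Suppose the client's SNR is at most a constant K. Apply (F1) with $V=(\mathcal P,M)$. The capacity of (4) gives $\mathbb E\|A-B\|_F^2\le\log(1+K)$. Given $\mathcal G$, the matrix B is independent of θ, and hence of Δ. Therefore

$$\mathbb E\big[\|(A-B)^\top\Delta\|^2\,\big|\,\mathcal G,B\big]\le\|\mathbb E[\Delta\Delta^\top|\mathcal G]\|_F\,\|A-B\|_F^2=o_P(m).$$

Round the entries of Δ to multiples of 1/n. The result $\tilde\Delta$ has entropy $O(m\log n)=o(d)$. Since B is independent of $(\mathcal P,M)$, data processing and (9) give

$$I(B;\mathcal F,M,\tilde\Delta)\le I(\theta;A,\mathbf y|\mathcal P)+H(\tilde\Delta)=o(d).$$

By (F1), $\bar B=\mathbb E[B|\mathcal F,M,\tilde\Delta]$ has $\|\bar B\|_F=o_P(1)$. Thus $\|\bar B^\top\tilde\Delta\|^2=o_P(m)$.

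The operator norms of A, B and $\bar B$ have bounded moments, and $\mathbb E\|\Delta\|^4=O(m^2)$. Both estimates therefore hold in expectation as well. The rounding error is negligible, so

$$\mathbb E\|\mathbb E[A^\top\Delta\mid\mathcal F,M]\|^2=o(m).\tag{12}$$

*Step 3: the rest is a Gaussian source.* Let Q project onto the span of θ and $\hat\theta$. Given $\mathcal F$, the vector $\mathbf u$ is a function of $(AQ,\mathbf y)$, which is independent of $A(I-Q)$. Hence

$$(I-Q)A^\top\mathbf u=d^{-1/2}\|\mathbf u\|(I-Q)\xi,$$

where $\xi\sim N(0,I_d)$ is independent of $\mathcal F$ and of the channel noise. Also $\mathbb E\|QA^\top\mathbf u\|^2=O(m^2/d)=o(m)$. With (11) and (12), we obtain

$$\mathbb E\Big\|S-\sqrt{m\psi(\hat D)/d}\;\mathbb E[\xi|\mathcal F,M]\Big\|^2=o(m),\tag{13}$$

uniformly over clients with SNR at most K.

For every client, define $\gamma_{t,ik}=\mathbb E[\,\mathbb E[\xi_k|\mathcal F,M]^2\mid\mathcal F]$. Conditionally on $\mathcal F$, the coordinates $\xi_k$ are independent and are estimated with mean-square errors $1-\gamma_{t,ik}$. The Gaussian rate–distortion bound gives $\frac12\sum_kc(\gamma_{t,ik})\le I(\xi;M)$ under this conditioning. The capacity of (4) then gives (7).

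Finally, apply Cauchy–Schwarz to (13) and sum over clients. Those with SNR above K contribute to (8) at most a constant times their fraction. Letting $K\to\infty$ proves (8). ∎

Next define, for each coordinate k,

$$Z_{t,k}=\sum_i(S_{i,t})_k,\qquad\eta_{t,k}=\sum_{r\le t}\delta_{r,k},\qquad R_{t,k}=\eta_{t,k}\theta_k+\sum_{r\le t}Z_{r,k}.$$

Set $\delta_{T+1,k}=Z_{T+1,k}=0$.

**Proposition 2** *Let $0\le t\le T$, let $\mathbf v\in\mathbb R^d$ be any function of $\mathcal P_t$, and put $\zeta_k=(R_{t,k},\eta_{t,k},\delta_{t+1,k},v_k)$. For bounded Lipschitz f, the averages over k of*

$$f(\theta_k,\zeta_k)-\int f(\vartheta,\zeta_k)\,\pi_{R_{t,k},\eta_{t,k}}(d\vartheta)\tag{14}$$

*and of*

$$f(\theta_k,\zeta_k,Z_{t+1,k})-\mathbb E_Wf(\theta_k,\zeta_k,\sqrt{\delta_{t+1,k}}\,W)\tag{15}$$

*tend to zero in $L^2$.*

In words, even an observer who knows all other coordinates sees $\theta_k$ only through Gaussian measurements. The proof uses Le Cam's local asymptotic normality [21].

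*Proof.* Fix a round r and condition on $(\theta,\Pi_{r-1})$. The n messages are then independent. For bounded $\mathbf h\in\mathbb R^d$, the likelihood ratio of one batch under $\theta+\mathbf h$ against θ is $\exp(\langle A\mathbf h,\boldsymbol\sigma\rangle+e)$, with $|e|\le L\|A\mathbf h\|^2/2$. Here $\|A\mathbf h\|^2$ has the law of $\|\mathbf h\|^2\chi_m^2/d$.

Use (1) and the bound $|e^x-1-x|\le x^2e^{|x|}$, and then condition on the message. Its likelihood ratio satisfies

$$\Lambda_i(\mathbf h)=1+\langle\mathbf h,S_{i,r}\rangle+O_{L^4}(1/n),\qquad\langle\mathbf h,S_{i,r}\rangle=O_{L^4}(n^{-1/2}),$$

and the remainder is centered. Summing the expansions of $\log\Lambda_i$ and $\sqrt{\Lambda_i}$ gives

$$\sum_i\log\Lambda_i(\mathbf h)=\langle\mathbf h,Z_r\rangle-\tfrac12\mathbf h^\top J_r\mathbf h+o_P(1),\tag{16}$$

$$4\sum_i\mathbb E\Big(\sqrt{\Lambda_i(\mathbf h)}-\sqrt{\Lambda_i(\mathbf h')}\Big)^2=(\mathbf h-\mathbf h')^\top J_r(\mathbf h-\mathbf h')+o(1).\tag{17}$$

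Also $\mathbb E\prod_i\Lambda_i^2=O(1)$. These estimates are uniform in the conditioning.

Choose $k\ne l$ uniformly. It suffices to show that the kth and lth terms of each average have vanishing expected product. Since $J_r$ has bounded operator norm, $(J_r)_{kl}=o_P(1)$. For (15), the claim now follows from the bivariate Lyapunov central limit theorem, applied conditionally on $(\theta,\mathcal P_t)$.

For (14), let $\mathcal H$ consist of k, l, $\mathcal P_t$ and the other d−2 coordinates of θ. Let $F(\vartheta)$ be the log-likelihood of $\mathcal P_t$ when $(\theta_k,\theta_l)$ is replaced by $\vartheta\in\mathbb R^2$. Sum (16) over rounds. The observation Y contributes $o_P(1)$, so for each fixed ϑ,

$$\begin{aligned}F(\vartheta)-F(\theta_k,\theta_l)&=q(\vartheta)-q(\theta_k,\theta_l)+o_P(1),\\q(\vartheta)&=\sum_{j\in\{k,l\}}\big(R_{t,j}\vartheta_j-\tfrac12\eta_{t,j}\vartheta_j^2\big).\end{aligned}\tag{18}$$

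Evaluate (18) at (0,0), (±1,0) and (0,±1), and take differences. This shows that $R_{t,j}$ and $\eta_{t,j}$ are within $o_P(1)$ of functions of $\mathcal H$. The same holds for $\delta_{t+1,j}$ by (17), because its left side is a sum of squared Hellinger distances and does not depend on the base point.

The exponential of the left side of (18) has mean one, and has bounded second moment for bounded shifts. Since P is sub-Gaussian, the exponentials of the two sides of (18) differ by $o_P(1)$ in $L^1(P\otimes P)$. The normalizing integral is bounded below in probability, because R and η are tight.

The posterior of $(\theta_k,\theta_l)$ given $\mathcal H$ is therefore within total variation $o_P(1)$ of $\pi_{R_{t,k},\eta_{t,k}}\otimes\pi_{R_{t,l},\eta_{t,l}}$. Given $\mathcal H$, the two terms of (14) are thus asymptotically centered and independent. ∎

**Proposition 3** *For every policy there is a protocol with $\|\mathbf x_T-\theta\|^2/d\to D_T$ in probability. The only channel state a client needs is its own current SNR. For a power policy, uncoded transmission with CSIR suffices.*

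The aggregation rule is (20) below, followed by a coordinate-wise posterior mean.

*Proof.* Call a law of (Θ,H) *attainable* in t rounds if some protocol gives the server records $H^{(k)}$ such that the empirical law of $(\theta_k,H^{(k)})$ converges weakly to it in probability. By diagonalization, attainable laws form a weakly closed set. We show by induction that the policy's law of $(\Theta,H_t)$ is attainable. The case t=0 is clear.

*Preparation.* Assume the claim at t−1, and write $D=D_{t-1}$ and $\psi=\psi(D)$. We may assume ψ>0. Let $x_k$ be the posterior mean computed from $H^{(k)}$, clipped at a slowly diverging level. If D=1, take $\mathbf x=0$. Then $\|\mathbf x\|^2/d$ and $\langle\mathbf x,\theta\rangle/d$ both tend to 1−D.

Partition $[0,\infty)$ into finitely many intervals $[s_b,s_{b+1})$, with positive endpoints at continuity points of $\mu_t$. Let $p_b$ be their masses. Replace $\Gamma_t(s)$ by zero on the first and last intervals, and by 1−κ times its $\mu_t$-average on each of the others.

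For a fine partition, convexity of c shows that each nonzero function $\Gamma_b$ so obtained satisfies $\mathbb E\,c(\Gamma_b)<\log(1+s_b)$. We may also make $\Gamma_b$ continuous in H, with values in $[0,1-\kappa]$. These changes perturb $\delta_t$ by an arbitrarily small amount in $L^1$. By closedness, it suffices to treat such allocations.

*Local computation.* Client i computes the vector $(g_D(\langle\mathbf a_j,\mathbf x\rangle,y_j))_j$, clips its entries at a slowly diverging level, and rescales it to a vector $\mathbf u_i$ of norm $\sqrt{m\psi}$. It forms

$$\mathbf w_i=A_i^\top\mathbf u_i,\qquad\xi_i=\sqrt{d/(m\psi)}\;\mathbf w_i.$$

As in Step 3 above, $\xi_i$ is standard Gaussian off the span of θ and $\mathbf x$. Its component in that span is $o_P(\sqrt d)$ uniformly in i, by chi-square tail bounds.

*Upload.* For a client in interval b, put $\gamma_k=\Gamma_b(H^{(k)})$. We arrange that the server obtains

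$$\hat\xi_{ik}=\gamma_k\xi_{ik}+\sqrt{\gamma_k(1-\gamma_k)}\,N_{ik},\tag{19}$$

with independent standard normals $N_{ik}$. We use rejection sampling with shared randomness, as in [22].

Let ρ be the density of (19) relative to $\bigotimes_kN(0,\gamma_k)$. Under (19), $\log\rho$ has mean

$$\tfrac12\sum_k\big[c(\gamma_k)+\gamma_k(\xi_{ik}^2-1)\big]$$

and variance at most $d+\|\xi_i\|^2$. Choose r strictly between $\frac12\mathbb E\,c(\Gamma_b)$ and $\frac12\log(1+s_b)$. With probability tending to one, every client's $\xi_i$ is such that $\Pr(\rho>e^{dr})=O(1/d)$.

The client scans shared samples of the reference law, accepting each with probability $e^{-dr}\rho\,1\{\rho\le e^{dr}\}$. The first accepted sample has law (19) up to total variation $O(1/d)$. Its index is at most $de^{dr}$, except with exponentially small probability. Since r is below capacity, a channel code delivers this index with exponentially small error [23]. As $n=o(d)$, (19) holds for all clients up to total variation o(1).

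For a power policy, instead approximate $\beta_t$ by a bounded continuous function of mean below one. The client sends $(\sqrt{\beta_k}\,\xi_{ik})_k$, or stays silent if this violates (4). With probability tending to one, no client is silent. The server adds noise to lower the SNR to $s_b$ and multiplies coordinate k by $\sqrt{\beta_ks_b}/(1+\beta_ks_b)$. This gives (19) with $\gamma_k=\beta_ks_b/(1+\beta_ks_b)$. Refining the partition recovers the policy.

*Aggregation.* With $\delta_k=\alpha\psi\sum_bp_b\Gamma_b(H^{(k)})$, the server updates

$$R_k\leftarrow R_k+\delta_kx_k+\sqrt{m\psi/d}\sum_i\hat\xi_{ik},\qquad\eta_k\leftarrow\eta_k+\delta_k.\tag{20}$$

Split $\mathbf w_i$ along the span of θ and $\mathbf x$ and its complement. The rescaling factors tend to one in probability. The law of large numbers and (3) therefore give

$$\sum_{i\text{ in interval }b}\mathbf w_i=\alpha p_b\psi\,(\theta-\mathbf x)+\sqrt{\alpha p_b\psi}\;\mathbf N_b+o_P(\sqrt d),$$

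where the $\mathbf N_b$ are independent standard Gaussian vectors, independent of the past.

Up to an error of vanishing mean square over k, the increment of $R_k$ is thus $\delta_k\theta_k$ plus independent Gaussian noise of variance

$$\alpha\psi\sum_bp_b\big[\Gamma_b^2+\Gamma_b(1-\Gamma_b)\big]=\delta_k.$$

This is (6), which completes the induction. The server outputs the clipped posterior means. ∎

We can now characterize the optimal error.

**Theorem 1** *In the model and limit of Section II, every protocol satisfies*

$$\|\mathbf x_T-\theta\|^2/d\ge D_T^*-o_P(1),$$

*even with noncausal CSIT and unlimited computation. Some protocol in which each client knows its own current SNR has error converging to $D_T^*$ in probability.*

The converse covers encoders that mix coordinates, including random projections and vector codes. None of them improves on an adaptive coordinate-wise allocation.

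*Proof.* Achievability follows from Proposition 3 by diagonalizing over near-optimal policies.

For the converse, we may assume $\|\mathbf x_T\|^2\le9d$, since a larger output has error above $D_T^*$ with probability tending to one. Form the empirical law, over all pairs (i,k), of $\theta_k$, $x_{T,k}$ and

$$\big(\hat\theta_{t-1,k},\ Z_{t,k},\ \delta_{t,k},\ \gamma_{t,ik},\ \mathsf{SNR}_{i,t}\big)_{t\le T}.$$

These random laws are tight, jointly with the numbers $\hat D_t$ and the final error. Take any subsequential limit in distribution and fix a typical realization. It suffices to show that its final error is at least $D_T^*$. Expectations below refer to this limiting law, and $D_t=\mathbb E\operatorname{Var}(\pi_{R_t,\eta_t})$.

Apply (14) to a countable determining family of functions, with $\mathbf v=\hat\theta_t$ for $t<T$ and $\mathbf v=\mathbf x_T$ for t=T. The conditional law of Θ given $(R_t,\eta_t,\delta_{t+1},V)$ is then $\pi_{R_t,\eta_t}$. Hence $\mathbb E(\Theta-V)^2\ge D_t$. By lower semicontinuity and Proposition 1, $\hat D_t\ge D_t$ for $t<T$, and the final error is at least $D_T$.

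By (15), $R_t=R_{t-1}+\delta_t\Theta+\sqrt{\delta_t}\,W_t$ in law, with $W_t$ independent of $(\Theta,R_{t-1},\eta_{t-1},\delta_t)$.

It remains to check the budget. The variable $\mathsf{SNR}_t$ has law $\mu_t$. It is independent of $\delta_t$, because one depends only on i and the other only on k. Passing to the limit in (7) and (8), and using lower semicontinuity of c, gives

$$\mathbb E[c(\gamma_t)\mid\mathsf{SNR}_t]\le\log(1+\mathsf{SNR}_t),\qquad\delta_t=\alpha\psi(\hat D_{t-1})\,\mathbb E[\gamma_t|\delta_t].$$

Define

$$\Gamma_t(s)=\frac{\psi(\hat D_{t-1})}{\psi(D_{t-1})}\;\mathbb E[\gamma_t\mid\mathsf{SNR}_t=s,\ \delta_t],$$

with 0/0=0 and with value zero on a $\mu_t$-null set of s. The ratio is at most one. Jensen's inequality gives (5), and independence gives the first line of (6).

Now use U to draw $\delta_t$ from its conditional law given $(R_{t-1},\eta_{t-1})$, and apply this $\Gamma_t$. This is a policy, and by induction it reproduces the law of $(\Theta,R_t,\eta_t)$ for every t. Therefore $D_T\ge D_T^*$. ∎

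## IV. CLOSED-FORM RESULTS

Let $\bar\gamma_t=\int\frac s{1+s}\mu_t(ds)$. By (5) and Jensen's inequality, every policy satisfies

$$\mathbb E\,\delta_t\le\alpha\bar\gamma_t\psi(D_{t-1}).\tag{21}$$

### A. Two Cases in Which CSIR Suffices

**Corollary 1** *If $P=N(0,1)$, the uniform policy is optimal, and*

$$1/D_t^*=1/D_{t-1}^*+\alpha\bar\gamma_t\psi(D_{t-1}^*),\qquad D_0^*=1.$$

Up to the vanishing approximations in Proposition 3, the optimal update is then

$$\mathbf x_t=\mathbf x_{t-1}+D_t^*\sum_i\frac{\mathsf{SNR}_{i,t}}{1+\mathsf{SNR}_{i,t}}\,\tilde{\mathbf w}_i,$$

where $\tilde{\mathbf w}_i$ is the unbiased estimate of the uncoded update $\mathbf w_i$. This is parallel SGD on the smoothed loss, with the weights of [1].

*Proof.* Here $D_t=\mathbb E[1/(1+\eta_t)]\ge1/(1+\mathbb E\eta_t)$. Induction using (21) and monotonicity of ψ gives the lower bound. The uniform policy attains equality. ∎

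**Corollary 2** *Let $\mu_t$ be the law of $\varepsilon G_t$ with $\mathbb EG_t=1$, and let $\alpha=\alpha_0/\varepsilon$. For every prior in Section II and fixed T, the gap between the best power policy and $D_T^*$ vanishes as ε→0.*

*Proof.* Consider the relaxed problem in which $\delta_t=\alpha_0\psi(D_{t-1})\beta_t$ with $\mathbb E\beta_t\le1$. By (21), its value is at most $D_T^*$ for every ε.

The laws of $(\Theta,H_t)$ that are limits of power policies as ε→0 form a weakly closed set. Suppose the set for time t−1 contains the law of a given relaxed policy. Approximate its $\beta_t$ in $L^1$ by a bounded continuous β with mean below one. Then

$$\alpha\int\frac{\beta s}{1+\beta s}\,\mu_t(ds)\to\alpha_0\beta$$

uniformly, so the set for time t contains the next law. Posterior variances are uniformly integrable, so $D_t$ converges along with these laws. ∎

### B. Sparse and Binary Models

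From now on, $\mu_t=\mu$ for all t, with $\mu(\{0\})=0$. We assume ψ(1)>0, which holds for linear, logistic and probit regression. Write $a=\alpha\psi(0)$. Limits in T are taken after the limit in Theorem 1.

**Theorem 2** *Under these assumptions, let $P=(1-\varrho)\delta_0+\varrho N(0,1/\varrho)$ with $0<\varrho<1$. Then*

$$\lim_{T\to\infty}TD_T^*=\frac{\varrho}{a\bar\gamma_\varrho},\qquad\bar\gamma_\varrho=\int\big(1-(1+s)^{-1/\varrho}\big)\mu(ds).$$

*The uniform policy has $\liminf TD_T\ge\varrho/(a\bar\gamma)$, which is strictly larger.*

The ratio of these two constants approaches 1/ϱ at low SNR.

*Proof.* Reveal whether Θ is zero. Given $\Theta\ne0$, the posterior variance is $1/(\varrho+\eta_T)$. Moreover, (5) gives $\mathbb E[c(\Gamma_t(s))\mid\Theta\ne0]\le\varrho^{-1}\log(1+s)$. Two applications of Jensen's inequality yield

$$D_T\ge\frac{\varrho}{\varrho+\mathbb E[\eta_T\mid\Theta\ne0]}\ge\frac\varrho{\varrho+Ta\bar\gamma_\varrho}.$$

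For the uniform policy, use $\eta_T\le Ta\bar\gamma$ instead.

For the upper bound, run the uniform policy for $\lceil\kappa T\rceil$ rounds. Then η is deterministic and of order T. If $|R/\eta|\le T^{-2/5}$, freeze the coordinate and estimate it as zero. This contributes error at most

$$\mathbb E[\Theta^2;|\Theta|\le2T^{-2/5}]+e^{-\Omega(T^{1/5})}=o(1/T).$$

The probability $\varrho_T$ of not being frozen tends to ϱ. In the remaining rounds, give these coordinates $\Gamma(s)=1-(1+s)^{-1/\varrho_T}$, which satisfies (5). Since $D_t=O(1/T)$ in this phase, its total precision is $(1-\kappa+o(1))Ta\bar\gamma_\varrho$. The unbiased estimate from this phase contributes $\varrho_T$ divided by that precision. Let κ→0. ∎

**Theorem 3** *Under the same assumptions, let P be uniform on $\{-1,1\}$ and let $\gamma_*=\min\{\bar\gamma,1/2\}$. Then*

$$\lim_{T\to\infty}-\frac1T\log D_T^*=2a\,\gamma_*(1-\gamma_*).$$

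*Power policies attain this exponent, so uncoded transmission with CSIR suffices.*

The uniform policy has exponent $a\bar\gamma/2$. A server holding all raw data has exponent at most a/2: Proposition 2 does not use the channel, and raw data give $\delta_{t,k}\to a$. Thus fading costs nothing in the exponent exactly when $\bar\gamma\ge1/2$.

For Rayleigh fading, this threshold is an average SNR of about 2.1 dB. At the 0 dB used in [1], $\bar\gamma\approx0.404$. There the uniform policy keeps 40% of the perfect-link exponent, and the optimal policy keeps 96%.

*Proof.* The error $D_T$ lies between two and four times the Bayes error probability for Θ. For every policy, $R_t-\eta_t\Theta$ is a martingale with variance at most aT.

*Converse.* Put $u=\gamma_*/(1-\gamma_*)$ and $t_1=\lfloor(1-u)T\rfloor$, and fix κ>0. By (21), $\mathbb E\eta_{t_1}\le a\bar\gamma t_1$. Markov's and Chebyshev's inequalities show that

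$$|R_{t_1}|\le r:=a\bar\gamma t_1+2\kappa T$$

with probability bounded below as T grows.

The remaining rounds supply precision at most $\eta'=a(T-t_1)$. Add a free measurement that brings it to exactly η′. The total increment of R is then $N(\eta'\Theta,\eta')$. On the event above, the Bayes error probability is at least

$$\tfrac12\Pr\big(W>(r+\eta')/\sqrt{\eta'}\big).$$

Since $\bar\gamma(1-u)+u=2\gamma_*$, letting κ→0 bounds the exponent by $a(2\gamma_*)^2/(2u)=2a\gamma_*(1-\gamma_*)$.

*Achievability.* Fix a small κ>0. Flag a coordinate at the first time τ at which $\big||R_\tau|-\eta_\tau\big|>\kappa T$, and put $\tau=T+1$ if this never happens. Use power 1−κ through round τ and power 1/κ afterwards. By Doob's inequality, the flag probability is below $\kappa^2$ for large T. Hence $\mathbb E\beta_t\le1$.

Every coordinate gains at least a fixed positive precision per round, so $\psi(D_t)\to\psi(0)$ as t grows, uniformly in T. After a bounded number of rounds, the precision per round is $a\bar\gamma+o_\kappa(1)$ before the flag and $a+o_\kappa(1)$ after it. Here $o_\kappa(1)$ vanishes as κ→0.

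On $\{\tau=t\}$, decide using $R_{t-1}$ and the measurements after round t, whose total precision $\eta'_t$ is deterministic. To bound the error, define these high-power measurements on the larger event $\{\tau\ge t\}$, which depends only on $H_{t-1}$. On that event, $|R_{t-1}|\ge\eta_{t-1}-\kappa T$. For $\lambda\in[0,1]$, Chernoff's bound makes the conditional error probability at most

$$\exp\big(-2\lambda|R_{t-1}|-2\lambda(1-\lambda)\eta'_t\big).$$

Take $\lambda=1-\gamma_*$. Since $\bar\gamma\ge\gamma_*$, rounds before and after the flag each contribute at least $2a\gamma_*(1-\gamma_*)-o_\kappa(1)$ to the exponent. Sum over the T+1 values of t and let κ→0. ∎

## V. CONCLUSION

For one-pass learning of high-dimensional generalized linear models with Gaussian features and a product prior, the optimal error over fading links is the value of a scalar control problem. Weights of the form SNR/(1+SNR) are exactly optimal for Gaussian parameters. For sparse and binary parameters, the weights should also depend on what is known about each coordinate. In the binary case this removes the effect of fading on the error exponent above a sharp threshold.

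We have not determined the optimum with CSIR alone for general priors at moderate SNR. Reuse of local data, bounded batch sizes, and non-Gaussian or heterogeneous features are also outside our results.
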